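\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Collision-free Source Seeking for Unicycle Robots: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Li and Jayawardhana on source seeking with a control barrier function. It asserts that their controller is locally Lipschitz, keeps the safe set forward invariant, and brings a unicycle to the source. The theorem is false as stated: convergence fails for a quadratic field and one circular obstacle, whatever the gains. We give brief proofs of the parts that survive and then prove a corrected theorem. It keeps the robot model and the quadratic program, smooths the barrier away from the obstacles, and uses a new reference input that switches finitely many times. For a $C^2$ strictly concave field with its maximum in a connected, smoothly bounded safe region, and with a locally Lipschitz barrier rate and unconstrained inputs, the robot stays safe and converges from every safe initial state. The feedback is locally Lipschitz between switches.
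\end{abstract}

\section{Introduction}
A robot that searches for a signal source among unknown obstacles has to climb the signal and avoid collisions. A common design leaves the first task to a reference controller. The second is handled by a quadratic program (QP), which alters the reference as little as a control barrier function (CBF) permits \cite{Xu,Ames}. Li and Jayawardhana \cite{LJ} apply this design to a unicycle, starting from the gradient law of \cite{Li}. Their main result \cite[Theorem~3.3]{LJ} claims Lipschitz continuity, safety and convergence.

There are known reasons to doubt the last claim. CBF-based programs can create undesired equilibria \cite{Reis,Mestres}, and bounded obstacles obstruct global stabilization by continuous feedback \cite{KR,BK}. The usual remedy is switching. The Bug1 algorithm of Lumelsky and Stepanov \cite{LS} circles each obstacle and leaves it at the best point, and Taylor and LaValle \cite{TL} develop bug algorithms guided by signal intensity. Hybrid feedback is designed for non-convex obstacles in \cite{Sawant}, and for a reversing unicycle among discs, with semi-global guarantees, in \cite{Zhang}. We know of no earlier correction of \cite{LJ}.

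We do not prove \cite[Theorem~3.3]{LJ} as stated, because it is false. Our contributions are:
\begin{enumerate}
\item Counterexamples to each of its three claims. We also show that if the speed starts at its reference value and the reference is differentiated along the actual motion, then any intervention of the QP rules out convergence with positive speed.
\item A proof, in a few lines, of what remains true under Assumptions \ref{as:J}--\ref{as:h}. Where the barrier is smooth, the QP has a unique solution, which is locally Lipschitz if the reference is. No trajectory reaches the safety margin in finite time.
\item A corrected theorem under the same assumptions, with a switched reference and a barrier smoothed away from the obstacles. It gives safety and convergence for all positive gains and all safe initial states, and Lipschitz continuity between switches.
\end{enumerate}
The second item specializes standard arguments \cite{Xu,Ames}. In the third, the detour rule is that of Bug1, and the last step borrows the average Lyapunov function idea from population dynamics \cite{Hutson}. The proof is short because the QP can only \emph{reduce} the acceleration. With a logistic speed law, one monotone quantity therefore covers both the active and the inactive constraint.

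Section \ref{sec:problem} sets up the problem and recalls the claims of \cite{LJ}. Section \ref{sec:design} proves the positive results, Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
{\bf Notations.} We write $[s]_+=\max\{s,0\}$, $z^\perp$ for the rotation of $z\in\R^2$ by $\pi/2$, and $N'$ for the Jacobian of a vector field $N$. We use textbook facts on differential equations \cite{Khalil}, among them Barbalat's lemma: a uniformly continuous function that is integrable on $[0,\infty)$ tends to zero. No result of \cite{LJ} or \cite{Li} is used.

\subsection{Problem Formulation}
The robot has position $p=(x,y)$, heading $o=(\cos\theta,\sin\theta)$ and speed $v>0$. Its input is $u=(a,\omega)\in\R^2$, and
\begin{equation}\label{eq:plant}
\dot p=v\,o,\qquad \dot\theta=\omega,\qquad \dot v=a.
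\end{equation}
This is the extended system of \cite{LJ}, written in the coordinates $\xi=(p,\theta,v)$ instead of $(p,v,vo)$. Given bounded open obstacles $\mathcal O_1,\dots,\mathcal O_q$, $q\ge1$, and a margin $d_{\rm safe}>0$, put
\begin{gather*}
d(p)=\operatorname{dist}\bigl(p,\textstyle\bigcup_i\mathcal O_i\bigr)-d_{\rm safe},\\
\Omega=\{d>0\},\qquad \X=\Omega\times\Sone\times(0,\infty).
\end{gather*}
The set $\X$ is the extended safe set of \cite{LJ}. The bearing $n(p)$ is the unit vector towards a nearest point of the obstacle boundaries.

\begin{assumption}\label{as:J}
The field $J:\R^2\to\R$ is $C^2$ and strictly concave, tends to $-\infty$ at infinity, and has its maximum at $p^*\in\Omega$.
\end{assumption}
\begin{assumption}\label{as:O}
The set $\Omega$ is connected. For a known $d_0\in(0,\frac12]$, the function $d$ is $C^3$ on a neighborhood of the band $B=\{0\le d\le d_0\}$.
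\end{assumption}

On $B$ we have $\|\nabla d\|=1$ and $n=-\nabla d$. Hence $\{d=0\}$ consists of finitely many disjoint smooth Jordan curves $\Gamma_i$. The flow of $\nabla d$ runs along straight lines, so the components of $\{d=r\}$, $0\le r\le d_0$, are the Jordan curves
\[
\Gamma_i(r)=\{z+r\nabla d(z):z\in\Gamma_i\}.
\]

\emph{Safe source-seeking problem:} Find a controller such that, for each $\xi(0)\in\X$, the solution exists in $\X$ for all $t\ge0$ and $p(t)\to p^*$.

\subsection{Source-seeking Control with a Barrier Function}
For gains $k_1,k_2>0$, the gradient law in \cite{LJ} is
\begin{equation}\label{eq:SS}
v_s=k_1\ip{o}{\nabla J},\qquad
\omega_s=-k_2\frac{\ip{o}{\nabla J^\perp}}{\|\nabla J\|}.
\end{equation}
Choosing the opposite unit normal in $\omega_s$ affects none of our conclusions. For $\delta>0$, consider the barrier
\begin{equation}\label{eq:h}
h(\xi)=D(p)\exp\bigl(-\ip{o}{N(p)}-\delta v\bigr),
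\end{equation}
where $\|N\|\le1$ on $\Omega$ and $N=n$ on $B\cap\Omega$. The input is
\begin{equation}\label{eq:QP}
u^*=\operatorname*{argmin}_{u\in\R^2}\tfrac12\|u-u_\rf\|^2
\quad\text{s.t.}\quad \dot h\ge-\alpha(h),
\end{equation}
with $\dot h$ computed along \eqref{eq:plant}.

\begin{assumption}\label{as:h}
$D$ is a bounded $C^2$ function of $d\in[0,\infty)$, zero at $d=0$ and positive for $d>0$. The rate $\alpha:\R\to\R$ is locally Lipschitz and strictly increasing, with $\alpha(0)=0$.
\end{assumption}

The controller of \cite{LJ} takes $N=n$ and $u_\rf=(\dot v_s,\omega_s)$. Theorem~3.3 there claims that ({\bf P1}) $u^*$ is unique and locally Lipschitz on $\X$, ({\bf P2}) $\X$ is forward invariant, and ({\bf P3}) $p(t)\to p^*$.

\begin{remark}
Beyond the stated hypotheses of \cite{LJ}, we have assumed that $\nabla^2J$ is continuous, that $d$ is smooth near $B$, that $\alpha$ is locally Lipschitz, and that $\Omega$ is connected. The proof in \cite{LJ} uses regularity of this kind without listing it. If $\Omega$ is disconnected, no controller solves the problem. The obstacles need not be convex.
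\end{remark}

\section{Control Design and Analysis}\label{sec:design}
We first solve \eqref{eq:QP} for an arbitrary reference. Define
\begin{gather*}
\gamma=\alpha(h)/h>0,\qquad b=\ip{o^\perp}{N}\in[-1,1],\\
A=\ip{\nabla D}{o}/D-\ip{o}{N'o}.
\end{gather*}

\begin{proposition}\label{pr:filter}
Let Assumptions \ref{as:O} and \ref{as:h} hold.

(a) On any open subset of $\X$ where $N$ is $C^2$, the unique solution of \eqref{eq:QP} is
\begin{equation}\label{eq:u}
\begin{gathered}
u^*=(a_\rf-\delta\lambda,\ \omega_\rf-b\lambda),\\
\lambda=\frac{[\delta a_\rf+b\,\omega_\rf-vA-\gamma]_+}{\delta^2+b^2}.
\end{gathered}
\end{equation}
It is locally Lipschitz there if $u_\rf$ is.

(b) If a trajectory lies in $\X$ on $[0,T)$, $T<\infty$, and obeys the constraint in \eqref{eq:QP} while $p\in B$, then $d(p(t))$ does not tend to $0$ as $t\uparrow T$.
\end{proposition}
\begin{IEEEproof}
Since $\frac{d}{dt}\log h=vA-\delta a-b\omega$, the constraint is the half-plane $\delta a+b\omega\le vA+\gamma$. Formula \eqref{eq:u} is the projection onto it, and its denominator is at least $\delta^2$. This proves (a).

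On $\X$ we have $0<h\le\mathrm eD$, so $h$ is bounded and $\gamma\le L$ for some constant $L$. If $d\to0$, then $p\in B$ from some time $t_0$ on, and $\mathrm eD\ge h\ge h(\xi(t_0))\mathrm e^{-L(T-t_0)}$. This contradicts $D\to0$.
\end{IEEEproof}

Proposition \ref{pr:filter} covers the original controller. To obtain convergence we make two changes.

First, $n$ can jump where the nearest obstacle changes, so we take $N$ to be $C^2$ on all of $\Omega$. One choice is $N=\chi(d)n$, where the smooth cutoff $\chi\in[0,1]$ equals $1$ up to $d_0$ and vanishes from slightly beyond $d_0$. If $n$ is already $C^2$ on $\Omega$, one may keep $N=n$.

Second, we change the reference. In $B$, let $\psi\in(-\pi,\pi]$ be the angle from $n$ to $o$, and let $\omega_n=v\ip{N^\perp}{N'o}$ be the rate at which the bearing rotates. Then
\begin{equation}\label{eq:psi}
\dot d=-v\cos\psi,\qquad b=-\sin\psi,\qquad \dot\psi=\omega-\omega_n.
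\end{equation}
We also use the steering signal
\begin{equation}\label{eq:w}
w=\ip{o^\perp}{\nabla J}+2\bigl(\|\nabla J\|-\ip{o}{\nabla J}\bigr).
\end{equation}
Its first term is the steering of \eqref{eq:SS} without normalization, and its second term removes the equilibrium that faces downhill. The reference cycles through three phases, beginning with \emph{Seek}.
\begin{itemize}
\item \emph{Seek.} At the starting time $t_0$, fix $r=\min\{d(p(t_0)),d_0\}$ and $m=v(t_0)/r^2$. Until $d=r^2$, use
\[
u_\rf=\bigl(m\,v(v_s-v),\ \tfrac12\gamma\tanh w\bigr).
\]
\item \emph{Turn.} Fix $\sigma=k_2$ if $\psi\ge0$ at the start, and $\sigma=-k_2$ otherwise. Until $|\psi|=\pi/2$, use $u_\rf=(0,\omega_n+\sigma)$.
\item \emph{Follow.} Use $u_\rf=(0,\omega_n)$. Complete one lap of the current level curve of $d$, and continue to the first point at which $J$ attains its maximum on that curve.
\end{itemize}
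Besides the measurements used in \cite{LJ}, this needs the value of $J$ and a way to recognize a completed lap, such as odometry. It needs no map.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:J}--\ref{as:h} hold, let $N$ be $C^2$ on $\Omega$, and let $k_1,k_2,\delta>0$. Apply \eqref{eq:QP} to \eqref{eq:plant} with the switched reference above. Then, for every $\xi(0)\in\X$:
\begin{description}
\item[{\bf P1$'$}.] In each phase, the QP has a unique solution, which is locally Lipschitz on $\X$.
\item[{\bf P2}.] The solution has finitely many phases, exists for all $t\ge0$, and stays in $\X$.
\item[{\bf P3}.] $p(t)\to p^*$ as $t\to\infty$.
\end{description}
\end{theorem}
\begin{IEEEproof}
Each of the three references is locally Lipschitz, so {\bf P1$'$} follows from Proposition \ref{pr:filter}(a). In each phase, the formulas in fact define a locally Lipschitz closed-loop field on all of $\Omega\times\Sone\times\R$.

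To prove {\bf P2}, we examine the phases and then count them.

\emph{Seek.} Put $E=k_1J(p)-v/m$. By \eqref{eq:u},
\begin{equation}\label{eq:E}
\dot E=vv_s-v(v_s-v)+\delta\lambda/m\ \ge\ v^2,
\end{equation}
and therefore
\begin{equation}\label{eq:loss}
k_1J(p(t))\ge k_1J(p(t_0))-r^2+v(t)/m.
\end{equation}
Thus $p$ and $v$ are bounded, while $d\ge r^2$ by the switching rule.

\emph{Turn.} At the start $\dot d\le0$, so $|\psi|\le\pi/2$. By \eqref{eq:u} and \eqref{eq:psi}, $\dot\psi=\sigma+\lambda\sin\psi$. Hence $\sigma\psi\ge0$ throughout, $|\psi|$ grows at rate at least $k_2$, and the phase lasts at most $\pi/(2k_2)$. Both $v$ and $d$ are nonincreasing, and $d$ stays bounded away from $0$ by Proposition \ref{pr:filter}(b).

In either of these phases, the state thus stays in a compact subset of $\Omega\times\Sone\times[0,\infty)$, on which $\gamma$ has a positive lower bound and $a_\rf=O(v)$. Moreover, $b\,\omega_\rf\le\gamma/2$ in \emph{Seek}, and $b\,\omega_\rf\le b\,\omega_n=O(v)$ in \emph{Turn}. So \eqref{eq:u} gives
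\begin{equation}\label{eq:slow}
\lambda=0\ \text{ and }\ \dot v=O(v)\quad\text{whenever $v$ is small.}
\end{equation}
The speed cannot vanish in finite time, and the solution continues in $\X$ for as long as the phase lasts.

\emph{Follow.} By \eqref{eq:psi}, the reference keeps $\psi=\pm\pi/2$, $d$ and $v$ constant. It therefore keeps $h$ constant, and $u^*=u_\rf$. The robot runs along a curve $\Gamma_i(r)$ at constant positive speed, and the phase ends within two laps.

\emph{Number of phases.} Let $M_i(r)$ be the maximum of $J$ on $\Gamma_i(r)$. There are $c,C>0$ such that, for all $i$ and all small $r>0$,
\begin{equation}\label{eq:M}
M_i(0)+cr\le M_i(r)\le M_i(0)+Cr.
\end{equation}
The upper bound holds because $\nabla J$ is bounded on $B$. For the lower bound, $\Omega$ is connected and unbounded, so it lies outside $\Gamma_i$. Thus $\nabla d$ is the outer normal of $\Gamma_i$, and the closed region bounded by $\Gamma_i$ does not contain $p^*$, the only critical point of $J$. The maximum of $J$ on this region is then attained at some $z\in\Gamma_i$, where $\nabla J(z)$ is a positive multiple of $\nabla d(z)$. Hence $J(z+r\nabla d(z))=M_i(0)+r\|\nabla J(z)\|+O(r^2)$, which proves \eqref{eq:M}.

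Suppose that there are infinitely many phases, and let the $j$th \emph{Follow} phase run on $\Gamma_{i_j}(r_j)$. The next \emph{Seek} phase has $r=r_j$, starts with $J=M_{i_j}(r_j)$, and ends on $\Gamma_{i_{j+1}}(r_j^2)$. In particular $r_{j+1}\le r_j^2\le r_j/2$, so $r_j\to0$. For large $j$, \eqref{eq:loss} and \eqref{eq:M} give
\[
M_{i_{j+1}}(0)\ge M_{i_j}(0)+cr_j-(C+1/k_1)r_j^2>M_{i_j}(0).
\]
This is impossible with finitely many curves. So there is a last phase, which is a \emph{Seek} phase of infinite duration. This proves {\bf P2}.

For {\bf P3}, consider that last phase. The function $E$ is nondecreasing and bounded, so \eqref{eq:E} shows that $v^2$ is integrable. Since $v$ and $\dot v$ are bounded, Barbalat's lemma gives $v\to0$. It follows that $J(p(t))$ converges and, by \eqref{eq:slow}, that for large $t$
\begin{equation}\label{eq:logv}
\tfrac{d}{dt}\log v=m(v_s-v).
\end{equation}
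Let $t_j$ maximize $v$ on $[j,\infty)$, and pass to a subsequence with $\xi(t_j)\to(\bar p,\bar\theta,0)$, where $\bar p\in\Omega$. The closed-loop solution from this limit has $v\equiv0$, $p\equiv\bar p$ and $\dot\theta=\frac12\gamma\tanh w$.

Suppose that $\bar p\ne p^*$, and let $\phi$ be the angle from $\nabla J(\bar p)$ to $o$. Then
\[
w=\|\nabla J(\bar p)\|\,(2-2\cos\phi-\sin\phi).
\]
This vanishes at $\phi=0$, and each of its zeros has $\cos\phi\in\{1,3/5\}$. If a flow on the circle has an equilibrium, every solution converges to one. So $v_s$ has a positive limit along the limiting solution, and $\int_0^Tv_s\,dt>0$ for some $T$. By continuous dependence on initial states and \eqref{eq:logv}, $v(t_j+T)>v(t_j)$ for large $j$. This contradicts the choice of $t_j$.

Hence $\bar p=p^*$ and $J(p(t))\to J(p^*)$. Since $p$ is bounded and the maximizer is unique, $p(t)\to p^*$.
\end{IEEEproof}

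\begin{remark}
{\bf P1$'$} is weaker than {\bf P1}, because $u^*$ may jump at a switch. The reason for switching is the classical obstruction \cite{KR,BK}. No locally Lipschitz feedback $u(\xi)$ can keep $\X$ forward invariant and steer every state into an open forward invariant set whose positions lie in a disc inside $\Omega$. Indeed, take a loop of initial states whose positions circle the obstacles. By compactness, all of them would be in that set at a common time. The flow would then contract the circle within $\Omega$, which is impossible.
\end{remark}

\section{Counterexample Setup and Results}\label{sec:counter}
We return to the controller of \cite{LJ}, with $N=n$ and $u_\rf=(a_s,\omega_s)$. Differentiating $v_s$ gives
\begin{equation}\label{eq:as}
a_s=k_1\tilde\omega\ip{o^\perp}{\nabla J}+k_1v\ip{o}{\nabla^2J\,o}.
\end{equation}
Here $\tilde\omega=\omega^*$ if the derivative is taken along the actual motion, and $\tilde\omega=\omega_s$ if the reference turning rate is substituted. We treat both readings.

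\subsection{One Circular Obstacle}
Let $J=-\|p\|^2$ and $d_{\rm safe}=\frac12$, and let the obstacle be the disc of radius $\frac12$ centered at $(2,0)$. Take any $D$ as in \cite{LJ} and any $\alpha$ as in Assumption \ref{as:h}. The hypotheses of \cite[Theorem~3.3]{LJ} and Assumptions \ref{as:J}--\ref{as:h} all hold.

\begin{proposition}\label{pr:counter}
In this environment, under either reading of \eqref{eq:as} and for all $k_1,k_2,\delta>0$:

(a) $u^*$ has no continuous extension to the states with $p=p^*$, so {\bf P1} fails.

(b) If $\alpha(s)=s$ and $k_2>1$, then $v$ reaches $0$ in finite time from a nonempty open subset of $\X$, so {\bf P2} fails.

(c) Every solution from $p=(4,0)$, $\theta=\pi$, $v>0$ satisfies $y=0$ and $x>3$ for as long as it exists, so {\bf P3} fails.
\end{proposition}
\begin{IEEEproof}
If $\tilde\omega=\omega^*$, then \eqref{eq:u} is an equation for $\lambda$ whose right-hand side has Lipschitz constant at most $k_1\|\nabla J\|/2$ in $\lambda$. Under either reading, for small $p\ne0$ and bounded $v$, the multiplier $\lambda$ is therefore unique, continuous and bounded. Also $a_s=O(\|p\|+v)$.

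(a) Fix $\theta=0$ and $v>0$, and let $p\to0$. Then $b\to0$, so $\omega^*-\omega_s\to0$. But $|\omega_s|=k_2|y|/\|p\|$ has no limit.

(b) At $p=(x,0)$ with $x$ small and $\theta=-\pi/2$, we have $b=\gamma=1$, and $\omega_s=k_2$ for one sign of $x$. As $(x,v)\to0$ with that sign, \eqref{eq:u} gives
\[
a^*\to-\delta(k_2-1)/(1+\delta^2)<0.
\]
Fix such a small $x\ne0$. Near the state $((x,0),-\pi/2,0)$, the closed-loop field is bounded and $\dot v$ is below a negative constant. All sufficiently close states of $\X$ thus reach $v=0$ in finite time.

(c) Put $z=(y,\theta-\pi)$, so that $\dot z=(v\sin\theta,\ \omega_s-b\lambda)$. The functions $\sin\theta$, $\omega_s$ and $b$ are smooth near $\{z=0,\ x>3\}$ and vanish on that set. Locally in time we get $\|\dot z\|\le K(1+\lambda)\|z\|$ with a constant $K$, and $\lambda=(a_s-\dot v)/\delta$ is locally integrable. Gr\"onwall's inequality gives $z=0$ while $x>3$. By Proposition \ref{pr:filter}(b), $x$ never reaches $3$.
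\end{IEEEproof}

Parts (a) and (b) use the normalization in \eqref{eq:SS}, which is present in \cite{LJ} but not in \cite{Li}. The failure in (b) is an exit from the state space and involves no collision. Part (c) does not depend on the normalization or on the formula for $a_s$. Allowing the robot to reverse would not help either, since it would remain on the blocked axis.

\subsection{General Environments}
The failure of convergence is not confined to symmetric initial states.

\begin{proposition}\label{pr:general}
Let Assumption \ref{as:J} hold and let $\tilde\omega=\omega^*$. Consider a solution that stays in $\X$ with $p\ne p^*$ for all $t\ge0$ and satisfies \eqref{eq:u} almost everywhere. If $v(0)<v_s(0)$, it does not converge to the source. If $v(0)=v_s(0)$, it converges to the source if and only if $\lambda=0$ almost everywhere.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:u}, $\frac{d}{dt}(v-v_s)=-\delta\lambda\le0$. If $p\to p^*$, then $v_s\to0$, and $v>0$ forces $\lim(v-v_s)\ge0$. This proves the first claim and the necessity in the second.

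For sufficiency we use the invariance argument of \cite{Li}. If $v(0)=v_s(0)$ and $\lambda=0$, the robot obeys \eqref{eq:SS} and $\dot J=v_s^2/k_1$. Suppose that $\lim J(p(t))<J(p^*)$. Then $(p,\theta)$ stays in a compact set on which $p\ne p^*$, and its limit set contains a solution with $J$ constant, that is, with $v_s\equiv0$. Along this solution $p$ is constant and $o\perp\nabla J$, yet $|\dot\theta|=k_2$. This is a contradiction.
\end{IEEEproof}

The first claim also holds for $\tilde\omega=\omega_s$, provided the robot starts in a superlevel set of $J$ on which $k_1\|\nabla J\|\le\delta$. In that set
\[
\tfrac{d}{dt}(v-v_s)=-\lambda\bigl(\delta-k_1b\ip{o^\perp}{\nabla J}\bigr)\le0,
\]
and the robot stays in the set because $v_s>v>0$ makes $J$ increase. Under either reading, therefore, {\bf P2} and {\bf P3} are incompatible on a nonempty open set of initial states.

These results locate two gaps in the proof of {\bf P3} in \cite{LJ}. An inactive constraint gives $\dot v=\dot v_s$, which does not imply $v=v_s$, so the convergence result for \eqref{eq:SS} does not apply. In addition, a robot that never stops may still converge to a point other than the source.

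\section{Conclusion}\label{sec:conclusion}
Under Assumptions \ref{as:J}--\ref{as:h}, the barrier of \cite{LJ} prevents collisions, but the accompanying reference does not guarantee convergence. With a switched reference and a smoothed bearing, the same QP keeps the robot safe and brings it to the source from every safe initial state. The feedback is then locally Lipschitz within each of finitely many phases. The result assumes exact measurements, static obstacles and unconstrained inputs, and we make no claim about robustness or the rate of convergence.

\end{document}
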